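# How Far Feature Noise Can Protect Labels in Distributionally Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi et al. (ICDCS 2022) train Wasserstein-robust local models on Gaussian-perturbed features and unperturbed labels. They claim that the model is differentially private at a noise level that falls like $1/n$ for $n$ records. We determine what this design can deliver for logistic regression with an intercept and a fixed ridge penalty, when the noise is independent across records and the minimizer is released. Let $\sigma$ be the noise level, $\epsilon\le1$, $\delta\le\min(\epsilon^2,10^{-3})$ and $L=\ln(1/\delta)$, and let there be $p\ge L$ features. There is a critical Wasserstein radius, of order $\sigma\sqrt{p/n}$, at or above which no finite $\epsilon$ is attainable. For a radius at most a fixed fraction of it, and $n\ge CpL^2/\epsilon^2$, the model is $(\epsilon,\delta)$-private if and only if $p\min(\sigma,1)^4\ge\sqrt{nL}/\epsilon$, up to constant factors. Necessity holds at every radius once $n\ge C(p+L/\epsilon)$. In this range privacy worsens as records are added, and no noise level brings $\epsilon$ below order $\min(1,\sqrt{nL}/p)$. We also find the tight dependence on label balance, and an error floor that federated averaging cannot remove.**

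***Index Terms*—Federated learning, differential privacy, data perturbation, distributionally robust optimization, lower bounds**

## I. Introduction

Data perturbation is a convenient way to make federated learning private. A client adds noise to its records and then runs ordinary training. Shi, Hu, Wang, Zhu and Han [1] combine it with distributionally robust optimization (DRO). Their clients add Gaussian noise of scale $\sigma$ to the features, keep the labels, and use a Wasserstein ball of radius $\rho\ge\sigma$. Theorem 1 of [1] asserts that the local model is $(\epsilon,\delta)$-private with $\sigma$ of order $\sqrt{T\ln(1/\delta)}/(n\epsilon)$, for $n$ records and $T$ local steps.

For a linear classifier without an intercept, a record enters only through the product $yx$, so enough feature noise hides the label too. An intercept changes this. One gradient step from zero, for example, reveals the number of positive labels. The fully trained model is harder to analyze, because its weights fit the noise and pass randomness on to the intercept.

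In this paper, we measure how much protection that randomness gives in ridge-regularized logistic regression. Suppose each label occurs at least $m\le n/4$ times, so that $m=0$ is the usual worst case. Put

$$L=\ln\frac1\delta,\quad \bar p=\max(p,L),\quad \tau=\min(\sigma,1),\quad H=\tau^2\sqrt{\frac{\bar p\,m}{n}}+\frac{\tau^4\bar p}{\sqrt n}.\tag{1}$$

Informally, the model is as private as a label count released with Gaussian noise of scale $H$. For $\epsilon\le1$ and $\delta\le\min(\epsilon^2,10^{-3})$, we prove the following.

- **A critical radius.** If $\rho\ge\rho_c$, for an explicit $\rho_c\asymp\sigma\sqrt{p/n}$, the minimizer has no privacy (Theorem 1). The radius of [1] is in this range whenever $p\le4n$.
- **A lower bound.** If $n\ge C(p+L/\epsilon)$, privacy requires $H\ge c\sqrt L/\epsilon$, for all $\sigma$ and $\rho$ (Theorem 2). So at every noise level $\epsilon\gtrsim\sqrt{nL}/\bar p$ in the worst case, and $\epsilon\gtrsim\sqrt{L/\bar p}$ even for balanced labels.
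- **A matching guarantee.** If $\rho\le(1-\gamma)\rho_c$ for a fixed $\gamma>0$ and $n\ge C\bar pL^2/\epsilon^2$, then $H\ge C\sqrt L/\epsilon$ makes the exact minimizer private, for features and labels alike (Theorem 3).
- **An error floor.** In the range of Theorem 2, a calibration that is private on all datasets has worst-case excess risk $\Omega(\sqrt{nL}/(\epsilon\bar p))$, however many local minimizers are averaged (Theorem 4).

Section II reviews earlier work and Section III states the model. Section IV finds the critical radius and rescales the problem. Section V gives the attack, Section VI proves the bounds, and Section VII concludes.

## II. Related Work

### A. Data Perturbation with Differential Privacy

Fukuchi et al. [2] prove model privacy for quadratic losses. They perturb a vector that contains the label. Kang et al. [3] state the noise formula that reappears in [1]. Dufraiche et al. [4] perturb the features and protect the labels separately by randomized response. To our knowledge, no earlier work gives matching bounds on the protection that a trained model gives to unperturbed labels when it has an intercept.

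### B. Distributionally Robust Optimization

Wasserstein-robust logistic regression reduces to a norm penalty when only the features are transported [5]. Farokhi [6] enlarges the radius in proportion to the privacy noise, and [1] adopts this idea. These works choose the radius to certify the risk. We show that it also decides whether the model can be private.

### C. Proof Techniques

Passing from the noise to the minimizer through the stationarity equations goes back to objective perturbation [7]. Our guarantee uses the integration by parts of Malliavin calculus and the Gaussian change of variables [8]. Our lower bound uses group privacy [9]. The new ingredients are the statistic of Section V and the vector field of Section VI-A.

## III. System Modeling and Problem Formulation

### A. Perturbed Data Model

A client holds $n\ge2$ records $(x_i,y_i)$ with $x_i\in\mathbb R^p$, $|x_i|\le1$ and $y_i=\pm1$. It forms $\tilde x_i$ by adding independent $N(0,\sigma^2I_p)$ noise to each $x_i$, as in [6]. The notation of [1] also allows one noise vector shared by all records. Remark 1 treats that reading.

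### B. Robust Local Training Model

Let $\ell(t)=\ln(1+e^{-t})$, $a(t)=-\ell'(t)=1/(1+e^t)$ and $q=1-a$, so that $\ell''=aq$. Fix $\mu>0$. The client releases

$$(\hat\theta,\hat b)=\arg\min_{\theta,b}\ \frac1n\sum_{i=1}^n\ell\big(y_i(\theta\cdot\tilde x_i+b)\big)+\frac\mu2\big(|\theta|^2+b^2\big)+\rho|\theta|.\tag{2}$$

This is one client's term in problem (16) of [1]. The ridge supplies the strong convexity assumed there, and $|\theta|$ is the Lipschitz constant of the loss in the features. The local loop of Algorithm 1 in [1] is gradient descent on (2) with $\rho=0$.

### C. Problem Formulation

For an integer $0\le m\le n/4$, let $\mathcal D_m$ be the set of datasets in which each label occurs at least $m$ times.

**Definition 1.** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP on $\mathcal D_m$ if $\mathbb P[\mathcal M(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in O]+\delta$ for all Borel $O$ and all $D,D'\in\mathcal D_m$ that differ in one record. It is label-DP if this holds for pairs that differ only in one label.*

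**Assumption 1.** *In Sections V and VI, $0<\epsilon\le1$ and $0<\delta\le\min(\epsilon^2,10^{-3})$.*

We ask which $\sigma>0$ and $\rho\ge0$ make (2) private. The constants $c,C$ and those in $\lesssim$ depend only on $\mu$, and in Theorem 3 also on $\gamma$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors entrywise.

We use three standard facts [10], [11].

- **(F1)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It is within $t$ of its mean with probability at least $1-2e^{-t^2/2}$.
- **(F2)** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** Take $n$ independent points and a class of sets of VC dimension $d$. With probability at least $1-e^{-2t^2}$, the number of points in every set is within $C\sqrt{nd}+t\sqrt n$ of its mean. The proof by symmetrization and bounded differences does not need identical distributions.

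## IV. Critical Radius and Problem Reformulation

### A. Critical Wasserstein Radius

Suppose a fraction $\pi$ of the labels is negative. With $\theta=0$, the best intercept $b_\pi$ solves $\mu b=a(b)-\pi$, and it is strictly decreasing in $\pi$. At $(0,b_\pi)$, the $\theta$-gradient of the loss term of (2) is Gaussian with covariance $\sigma^2\nu(\pi)^2I_p/n$, where

$$\nu(\pi)^2=(1-\pi)a(b_\pi)^2+\pi q(b_\pi)^2.$$

By symmetry $\nu(1-\pi)=\nu(\pi)$. With $a=a(b_\pi)$ we have $\nu^2=a^2+\pi(1-2a)$. Its derivative $2(a-\pi)\frac{da}{d\pi}+1-2a$ is nonnegative on $[0,1/2]$. So $\nu$ increases from $\nu(0)>0$ to $\nu(1/2)=1/2$. Define

$$\rho_c=\nu(m/n)\,\sigma\sqrt{p/n}.$$

Let $D_j$ be the dataset with all features zero and exactly the first $j$ labels negative.

**Theorem 1.** *If $\rho\ge\rho_c$, then (2) is not $(\epsilon,1/2)$-label-DP on $\mathcal D_m$ for any finite $\epsilon$.*

*Proof.* On $D_m$, the output is $(0,b_{m/n})$ whenever the gradient above has norm at most $\rho$. The gradient is centered, so this has probability at least $\mathbb P[\chi_p^2\le p]>1/2$. On $D_{m+1}$ that output is impossible, since $\hat\theta=0$ forces $\hat b=b_{(m+1)/n}$. □

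### B. Rescaled Reformulation

To treat all noise levels together, put $\bar\sigma=\max(\sigma,1)$, $\vartheta=\bar\sigma\theta$ and $\beta=(\vartheta,b)$. The margin of record $i$ is $\beta\cdot X_i$, where

$$X_i=y_i(\tilde x_i/\bar\sigma,1)=z_i+\tau(g_i,0).$$

The $g_i$ are independent standard Gaussian vectors. Each $z_i=y_i(x_i/\bar\sigma,1)$ lies in the convex set $\mathcal Z=\{(x/\bar\sigma,y):|x|\le1,|y|\le1\}$. Let $X,Z,G$ be the matrices with rows $X_i,z_i,g_i$.

**Definition 2.** *The input $X$ is regular if:*

- *(R1) $\|G\|\le4\sqrt n$, and hence $\|X\|\le6\sqrt n$;*
- *(R2) for all $\beta$ with $\vartheta\ne0$ and all $t_0\in\mathbb R$, at most $n/8$ indices have $|\beta\cdot X_i-t_0|\le\tau|\vartheta|/40$;*
- *(R3) for all unit vectors $v$, at least $n/4$ indices have $g_i\cdot v\le-1/4$.*

**Lemma 1.** *Let $n\ge Cp$. With probability at least $1-e^{-cn}$, $X$ is regular, and it stays regular if $G$ moves by at most $c\sqrt n$ in Frobenius norm and $z_1$ moves within $\mathcal Z$.*

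*For regular $X$, the minimizer $\hat\beta$ and all points $(0,b_\pi)$ lie in a fixed ball $|\beta|\le C$. At each point of this ball, all but $n/8$ margins are $O(1)$. The objective is $c$-strongly convex in $\beta$ on the ball. For regular $X$ and $X'$,*

$$|\hat\beta-\hat\beta'|\lesssim\frac1n\big|X^\top a(X\hat\beta')-X'^\top a(X'\hat\beta')\big|\lesssim\frac{|X-X'|}{\sqrt n}.\tag{3}$$

*Proof.* (R1) follows from (F2), with room to spare. Slabs and halfspaces have VC dimension $O(p)$. A slab of twice the width in (R2) contains $X_i$ with probability at most $0.04$, and $\mathbb P[g_i\cdot v\le-1/2]>0.3$. By (F3), the corresponding counts are uniformly at most $0.06n$ and at least $0.28n$. A perturbation of norm $c\sqrt n$ moves at most $1600c^2n$ rows of $G$ by more than $1/40$. This proves the first claim.

The objective equals $\ln2$ at the origin, so $|\hat\theta|,|\hat b|\lesssim1$ and $|\hat\beta\cdot z_i|\lesssim1$. Since $\ell(t)\ge\max(0,-t)$, (R3) gives $\tau|\hat\vartheta|\lesssim1$. Either $\tau=1$ or $\hat\vartheta=\hat\theta$, so $|\hat\beta|\lesssim1$. Also $|b_\pi|\le1/\mu$.

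On the ball, $|X\beta|^2\lesssim n$, which bounds all but $n/8$ margins. By (R2), the smooth part of the objective then has second derivative at least

$$c\tau^2|\vartheta'|^2+\mu\big(|\vartheta'|^2/\bar\sigma^2+b'^2\big)\gtrsim|\beta'|^2$$

in any direction $\beta'=(\vartheta',b')$. Strong convexity gives the first inequality in (3), and (R1) gives the second. □

## V. Label Counting Attack

On $D_j$, write $u_i=\hat\theta\cdot\tilde x_i$. Stationarity in $b$, and stationarity in $\theta$ multiplied by $\hat\theta$, give

$$\mu\hat b=\frac1n\sum_i\big(a(\hat b+u_i)-\mathbf 1_{i\le j}\big),\qquad \mu|\hat\theta|^2+\rho|\hat\theta|=\frac1n\sum_i\big(a(\hat b+u_i)-\mathbf 1_{i\le j}\big)u_i.\tag{4}$$

The server knows both left sides. It can combine them so that the first-order term $\sum_iu_i$ cancels. It can also predict the second-order term $\sum_iu_i^2$ from $|\hat\theta|$. The resulting estimate of $j$ is

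$$Q(\theta,b)=n\Big[a(b)-\mu b-q(b)\big(\mu|\theta|^2+\rho|\theta|\big)-\tfrac12\ell''(b)\sigma^2|\theta|^2\Big].$$

Put $s_0=\tau^2\sqrt{\bar p/n}$ and $H_j=s_0\sqrt j+s_0^2\sqrt n$, so that $H_m=H$.

**Lemma 2.** *Let $n\ge C\bar p$. For each $j$ there is a number $M_j$ with $|M_j-j|\lesssim\sqrt{\bar p}\,H_j$ such that, on $D_j$,*

$$\mathbb P\big[\,|Q(\hat\theta,\hat b)-M_j|>C\sqrt L\,H_j\big]\le2\delta.$$

*Proof.* Let $S=-\sum_{i\le j}g_i$, and let $\xi$ be the $\vartheta$-gradient of the loss at $(0,b_{j/n})$. By Lemma 1, (F1) and (F2), with probability at least $1-\delta/2$ the input is regular and

$$|\xi|\lesssim\tau\sqrt{\bar p/n},\qquad|S|\lesssim\sqrt{j\bar p},\qquad\|G^\top G/n-I\|\lesssim\sqrt{\bar p/n}.\tag{5}$$

The vector $(\xi,0)$ is a subgradient of the objective at $(0,b_{j/n})$, so strong convexity gives $|\hat\vartheta|\lesssim|\xi|$. Thus $\hat w=\sigma\hat\theta=\tau\hat\vartheta$ satisfies $|\hat w|\le C_1s_0$.

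Let $\lambda(u)=\sqrt{1+u^2}-1$. With probability at least $1-\delta/2$,

$$\sup_{|w|\le C_1s_0}|\lambda(Gw)|\lesssim s_0\sqrt{\bar p}.\tag{6}$$

Indeed, $|\lambda(Gw)|$ is convex in $w$, and the ball lies in the convex hull of at most $5^p$ points of norm $2C_1s_0$. At each such point the function is $O(s_0)$-Lipschitz in $G$, and its mean is $O(s_0^2\sqrt n)=O(s_0\sqrt{\bar p})$. So (F1) and a union bound give (6). Let $\mathcal G_j$ be the event that the input is regular and (5) and (6) hold.

Define $h_b(u)=a(b)-a(b+u)(1+q(b)u)$. Then $h_b(0)=h_b'(0)=0$ and $h_b''(0)=\ell''(b)$. For bounded $b$ and all $u$,

$$|h_b'(u)|\lesssim|u|,\qquad|h_b'(u)-\ell''(b)u|\lesssim\lambda(u),\qquad|\partial_bh_b(u)|\lesssim u^2.$$

Since $u_i=y_i\hat w\cdot g_i$, equations (4) give the exact identity $Q(\hat\theta,\hat b)=j+E(G,\hat w,\hat b)$, where

$$E(G,w,b)=q(b)\,w\cdot S+\sum_ih_b(y_iw\cdot g_i)-\frac n2\ell''(b)|w|^2.$$

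For $G\in\mathcal G_j$, $|w|\le C_1s_0$ and bounded $b$, we obtain

$$\begin{aligned}|\nabla_wE|&\lesssim|S|+\|G^\top G-nI\|\,|w|+\|G\|\,|\lambda(Gw)|\lesssim\sqrt n\,H_j/\tau^2,\\|\partial_bE|&\lesssim s_0\sqrt{j\bar p}+ns_0^2\lesssim\sqrt n\,H_j,\\|\nabla_GE|&\lesssim|w|\sqrt j+|w|\,|Gw|\lesssim H_j.\end{aligned}$$

The last bound holds on the whole convex set $\|G\|\le4\sqrt n$. By (3), $\hat w$ is $O(\tau^2/\sqrt n)$-Lipschitz on $\mathcal G_j$, and $\hat b$ is $O(1/\sqrt n)$-Lipschitz there. Hence $Q(\hat\theta,\hat b)$ is $O(H_j)$-Lipschitz on $\mathcal G_j$.

Extend it to all $G$ with the same Lipschitz constant, and let $M_j$ be the mean of the extension. Then (F1) gives the tail bound. Finally $E(G,0,b)=0$, so on $\mathcal G_j$ we have $|Q-j|\lesssim s_0\sqrt nH_j/\tau^2=\sqrt{\bar p}H_j$. Together with the tail bound and $L\le\bar p$, this locates $M_j$. □

**Remark 1.** If all records share one noise vector, all the $u_i$ equal one number $u$, and (4) gives $\mu|\hat\theta|^2+\rho|\hat\theta|=\mu\hat bu$. This determines $u$, because $\hat b=0$ forces $\hat\theta=0$ and $u=0$. The first equation of (4) then reveals $j$ exactly. Shared noise therefore gives no privacy.

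## VI. Theoretical Analysis

### A. Privacy Analysis

**Leakage that no calibration avoids:** We first turn the attack into a lower bound.

**Theorem 2.** *Let Assumption 1 hold and $n\ge C(p+L/\epsilon)$. For any $\sigma>0$ and $\rho\ge0$, if (2) is $(\epsilon,\delta)$-label-DP on $\mathcal D_m$, then $H\ge c\sqrt L/\epsilon$. The same holds for any solver whose output is within $n^{-2}/(1+\sigma^2+\rho)$ of $(\hat\theta,\hat b)$ on regular inputs.*

*Proof.* Let $k=\lfloor L/(4\epsilon)\rfloor\ge L/(8\epsilon)$. Let $k'$ be the least positive multiple of $k$ with $k'\ge m+ns_0^2$. Then $k'\le m+ns_0^2+k$. For $m\le j\le m+k'$ we have $D_j\in\mathcal D_m$ and $H_j\le3s_0\sqrt{k'}$.

Take $j$ and $j+k$ in this range. If their two intervals in Lemma 2 were disjoint, group privacy would give

$$1-2\delta\le e^{k\epsilon}(2\delta+\delta/\epsilon)\le3\delta^{1/4},$$

which is false. So $|M_{j+k}-M_j|\lesssim\sqrt L\,s_0\sqrt{k'}$. We sum over $k'/k$ steps and use the bound on $|M_j-j|$ at both ends:

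$$k'\lesssim\frac{k'}k\sqrt L\,s_0\sqrt{k'}+\sqrt{\bar p}\,s_0\sqrt{k'}.$$

As $s_0\sqrt n\le\sqrt{k'}$, the last term is at most $\sqrt{\bar p/n}\,k'$ and can be absorbed. Hence

$$k\lesssim\sqrt L\,s_0\sqrt{k'}\le\sqrt L\,H+s_0\sqrt{Lk}.$$

Here $s_0\sqrt{Lk}\lesssim\sqrt{\bar p/n}\,k$ can also be absorbed. Thus $H\gtrsim k/\sqrt L\gtrsim\sqrt L/\epsilon$.

An approximate solver changes $Q$ by $O(1/n)$. This adds $O(k'/n)$ to the bound on $k'$, which is again absorbed. □

For $m=0$, Theorem 2 says that at most $O(\epsilon^2\bar p^{\,2}\tau^8/L)$ records can be protected. For $\rho=0$ and $\sigma\le1$, gradient descent with a small constant step and a bounded start reaches the stated accuracy in $O(\ln n)$ steps. So Theorem 1 of [1] fails for this loss when $n$ is large, whatever its constant.

**Protection from feature noise:** We now show that the lower bound is attained.

**Theorem 3.** *Let Assumption 1 hold and fix $\gamma\in(0,1]$. There is $C_*=C_*(\mu,\gamma)$ such that (2) is $(\epsilon,\delta)$-DP on $\mathcal D_m$ whenever*

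$$\rho\le(1-\gamma)\rho_c,\qquad n\ge C_*\bar pL^2/\epsilon^2,\qquad H\ge C_*\sqrt L/\epsilon.$$

*Proof.* Implicit constants do not depend on $C_*$. Since $H\le2\tau^2\sqrt{\bar p}$, we have $\bar p=p$ and

$$\tau^2\sqrt p\ge C_*\sqrt L/2.\tag{7}$$

Let two datasets in $\mathcal D_m$ differ in record 1. Join them by the path $z_1+\omega\Delta$, $\omega\in[0,1]$, which stays in $\mathcal Z$. Along the path, $y_1\in[-1,1]$ denotes the last coordinate of this point. We will construct a small motion of the noise that has the same effect on the model as increasing $\omega$.

*Step 1: The weights are not too small.* Let $\pi$ be the fraction of negative labels at $\omega=0$. Let $\xi$ be the $\vartheta$-gradient of the loss at $(0,b_\pi)$ for $\omega=0$. Let $\mathcal G$ be the set of $G$ for which $X$ is regular for every $\omega$ and

$$|g_1|\le3\sqrt p,\qquad|\xi|\ge(1-\gamma/2)\rho_c/\bar\sigma.$$

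The vector $\xi$ is Gaussian with covariance $\tau^2\nu(\pi)^2I/n$. It is $(\tau/\sqrt n)$-Lipschitz in $G$, and $\nu(\pi)\ge\nu(m/n)$. By Lemma 1, (F1) and (7),

$$\mathbb P\big[\operatorname{dist}(G,\mathcal G^c)<2\sqrt L\big]\le Ce^{-cp}\le\delta^3.\tag{8}$$

Until Step 5 we work in the interior of $\mathcal G$, where $|X_1|\lesssim\tau\sqrt p$. Write $r=|\hat\vartheta|$ and $s=\tau r$.

At $\omega=0$, the function $b\mapsto\mu b-a(b)+\pi$ has slope at least $\mu$ and vanishes at $b_\pi$. By stationarity and (R1), it is $O(r)$ at $\hat b$. So $|\hat\beta-(0,b_\pi)|\lesssim r$. The loss gradient is $O(1)$-Lipschitz, and at $\hat\beta$ its $\vartheta$-part has norm at most $\mu r+\rho/\bar\sigma$. Hence $|\xi|\le Cr+\rho/\bar\sigma$, which gives $r\gtrsim\tau\sqrt{p/n}$.

By the first inequality in (3), changing $\omega$ moves $\hat\beta$ by $O(\tau\sqrt p/n)$. So for all $\omega$,

$$\tau\sqrt{p/n}\lesssim r\lesssim1,\qquad s\gtrsim s_0.\tag{9}$$

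In particular $\hat\vartheta\ne0$, and $\hat\beta$ is smooth in $(G,\omega)$ by the implicit function theorem. Put $v=\hat\vartheta/r$, $t=X\hat\beta$, $a_i=a(t_i)$ and $a_i'=a'(t_i)$.

*Step 2: A singular value bound.* Let $A$ be the $n\times2$ matrix with rows

$$A_i=(y_ia_i',\ a_i+t_ia_i')=\ell''(t_i)\,\big(-y_i,\ \chi(t_i)\big),\qquad\chi(t)=1+e^{-t}-t.$$

Let $\Lambda$ be its least singular value. We claim that

$$\Lambda\gtrsim s\sqrt n,\qquad s\Lambda\gtrsim H.\tag{10}$$

Fix a unit vector $(\eta_1,\eta_2)$. Consider the indices $i\ge2$ that have the majority label $y$ and a bounded margin. There are at least $3n/8-1$ of them. If $|\eta_2|$ is below a small constant, each has $|A_i\cdot\eta|\gtrsim1\gtrsim s$. Otherwise, since $\chi$ is a bijection of $\mathbb R$ with $\chi'\le-1$, there is $t_0$ such that

$$|-\eta_1y+\eta_2\chi(t_i)|=|\eta_2|\,|\chi(t_i)-\chi(t_0)|\gtrsim|t_i-t_0|.$$

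By (R2), at least $n/5$ of these indices have $|t_i-t_0|>s/40$. This proves the first bound in (10), and so $s\Lambda\gtrsim s_0^2\sqrt n$.

It remains to show $s\Lambda\gtrsim s_0\sqrt m$. Let $c_1$ be a small constant. If $r>c_1$, then $s\Lambda\gtrsim\tau^2\sqrt n\ge s_0\sqrt m$. If $m\le4+64s^2n/c_1^2$, then $\sqrt m\lesssim s\sqrt n\lesssim\Lambda$ by (7) and (9).

In the remaining case, $|t_i-y_i\hat b|\le r+s|g_i\cdot v|\le2c_1$ for all but $16s^2n/c_1^2$ indices. So we can form at least $m/2$ disjoint pairs of such indices $i\ge2$ with opposite labels. The rows $(-1,\chi(\hat b))$ and $(1,\chi(-\hat b))$ have determinant $-2-2\cosh\hat b$. For small $c_1$, each pair of rows of $A$ therefore has least singular value $\gtrsim1$. Hence $\Lambda^2\gtrsim m$, and (10) follows.

*Step 3: The motion of the noise.* The input enters the stationarity equation only through $\Psi=\sum_ia(\beta\cdot X_i)X_i$. With $\beta=\hat\beta$ held fixed,

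$$d:=\partial_\omega\Psi=a_1\Delta+a_1'(\hat\beta\cdot\Delta)X_1.$$

Let $\kappa=(d_{p+1},\hat\beta\cdot d)^\top$. Since $\hat\beta\cdot d=(\hat\beta\cdot\Delta)(a_1+t_1a_1')$, the vector $\kappa$ is a bounded function of $(\hat\beta,t_1)$ with bounded derivatives. Define

$$\alpha=\frac1sA(A^\top A)^{-1}\kappa,\qquad Y=\frac d\tau-\Big(\sum_ia_i\alpha_i\Big)(v,0)-r\sum_ia_i'\alpha_iX_i.$$

The two equations $sA^\top\alpha=\kappa$ say that $Y_{p+1}=0$ and $\hat\beta\cdot Y=0$. So $Y=(Y',0)$ with $Y'\perp v$. Let $W$ be the $n\times p$ matrix with rows

$$W_i=\alpha_iv+\frac{Y'}{\sum_la_l}.$$

The derivative of $\Psi$ when $G$ moves in direction $W$ is

$$\sum_i\big[\tau a_i(W_i,0)+s\,a_i'\alpha_iX_i\big]=d.$$

By the implicit function theorem,

$$\partial_\omega\hat\beta=D_G\hat\beta\,[W].\tag{11}$$

*Step 4: The size of the motion.* For a function $U$ of $G$, put $[U]=|D_GU|+\sqrt L\,\|D_GU\|$. If $|\dot U|\le\sum_lc_l|\dot U_l|$ for every direction $\dot G$, then $[U]\le\sum_lc_l[U_l]$.

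By (3), $\|D_G\hat\beta\|\lesssim\tau/\sqrt n$. This map has rank at most $p+1$, so (9) gives $[\hat\beta]\lesssim r$, $[v]\lesssim1$ and $[s]\lesssim s$. Next,

$$\dot t=s\,\dot Gv+Z\dot\beta+\tau G\dot\vartheta.$$

As $|Z|\le\sqrt{2n}$, the three terms contribute $O(s\sqrt n)$, $O(\tau\sqrt L)$ and $O(\tau^2\sqrt p)$ to $[t]$. Also $|\nabla_Gt_1|\lesssim s+|X_1|\tau/\sqrt n$. By (7) and (9),

$$[t]\lesssim s\sqrt n\lesssim\Lambda,\qquad[t_1]\lesssim s\sqrt L.$$

The rows of $A$ are bounded and $|\dot A|\lesssim|\dot t|$. The derivative of $A(A^\top A)^{-1}$ has norm at most $3\|\dot A\|/\Lambda^2$. With $B=(1+s\sqrt L)/(s\Lambda)$, it follows that

$$|\alpha|+[\alpha]\lesssim B,\qquad\max_i|\alpha_i|\lesssim\frac1{s\Lambda^2}.$$

Since $\max_i|\alpha_i|\,[t]\lesssim B$, the vectors $(a_i\alpha_i)_i$ and $(a_i'\alpha_i)_i$ satisfy the first of these bounds too.

In $Y$, differentiating the factors $X_i$ of the last sum contributes $O(\tau\sqrt p\,|\alpha|)$. Moreover $|d|+[d]\lesssim\tau\sqrt{pL}$. Using $\|X\|\le6\sqrt n$, we get $|Y|+[Y]\lesssim\sqrt{pL}+\sqrt nB$. Finally, $\sum_la_l\gtrsim n$ and $[\sum_la_l]\lesssim n$. Therefore

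$$|W|+[W]\lesssim B+\sqrt{pL/n}\lesssim\frac1H+\sqrt{pL/n}.\tag{12}$$

The last step uses (10). If $s\sqrt L\le1$, then $B\lesssim1/H$. Otherwise $B\lesssim\sqrt L/(s\sqrt n)\le L/\sqrt n\le\sqrt{pL/n}$.

*Step 5: From the motion to privacy.* Define the cutoff

$$\varphi(G)=\min\Big\{1,\ \big(\operatorname{dist}(G,\mathcal G^c)/\sqrt L-1\big)_+\Big\}.$$

It does not depend on $\omega$, and $[\varphi]\le2$. By (8), $\mathbb P[\varphi<1]\le\delta^3$. Let $V=(4L/\epsilon)\varphi W$, extended by zero. For large $C_*$, (12) gives $|V|+[V]\le\sqrt L/2$ almost everywhere. So $V$ is $\frac12$-Lipschitz, and $G\mapsto G-V(G)$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathbb E\Big[\det(I-DV)\,e^{\langle G,V\rangle-|V|^2/2}\Big]=1.$$

For $\|M\|\le1/2$, the power series of the logarithm gives $\ln\det(I-M)\ge-\operatorname{tr}M-|M|^2$. Put $\Xi=\langle G,\varphi W\rangle-\operatorname{div}(\varphi W)$. Then $\mathbb E\,e^{4L\Xi/\epsilon}\le e^L$, and so $\mathbb E(\Xi-\epsilon)_+\le e^{-3L}=\delta^3$.

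Let $f:\mathbb R^{p+1}\to[0,1]$ be smooth, and let $I(\omega)=\mathbb E[\varphi f(\hat\beta_\omega)]$. By (11) and Gaussian integration by parts,

$$I'(\omega)=\mathbb E\big[f(\hat\beta_\omega)\,\Xi\big]\le\epsilon\,\mathbb Ef(\hat\beta_\omega)+\delta^3\le\epsilon I(\omega)+2\delta^3.$$

Integrating over $[0,1]$ and removing the cutoff yields

$$\mathbb Ef(\hat\beta_1)\le e^\epsilon\,\mathbb Ef(\hat\beta_0)+(2e+1)\delta^3\le e^\epsilon\,\mathbb Ef(\hat\beta_0)+\delta.$$

Approximating indicators of Borel sets by smooth functions completes the proof. □

### B. Utility Analysis

Let $F$ be the objective in (2) with $\sigma=\rho=0$, and let $F^*$ be its minimum. The noise that privacy requires biases every local model, so averaging does not remove the error.

**Theorem 4.** *Let $n\ge Cp$. There is a dataset such that, for all $\sigma>0$ and $\rho\ge0$, every average of runs of (2) with fixed weights has $\mathbb EF-F^*\ge c\tau^4$. Conversely, for $\rho=0$ and $\sigma\le1$, one run has $\mathbb EF-F^*\lesssim\sigma^4+p\sigma^2/n$ on every dataset.*

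*Proof.* Let all records equal $(x,1)$, where $x$ is a unit vector. The minimizer of $F$ is $(\theta^*,b^*)=(b^*x,b^*)$, where $\mu b^*=a(2b^*)$. Put

$$\Phi(u)=u\ln\frac{1-u}u,\qquad J(\theta,b)=\Phi(\mu b)-\mu\big(|\theta|^2+b^2\big).$$

Then $\Phi(a(t))=ta(t)$ and $\Phi''(u)=-1/(u(1-u)^2)\le-2$. So $J$ is concave and $J(\theta^*,b^*)=0$.

For a noisy run, let $\bar a$ be the mean of the $a_i=a(t_i)$. Stationarity gives $\mu\hat b=\bar a$ and $\mu(|\hat\theta|^2+\hat b^2)+\rho|\hat\theta|=\frac1n\sum_i\Phi(a_i)$. Hence

$$J(\hat\theta,\hat b)\ge\Phi(\bar a)-\frac1n\sum_i\Phi(a_i)\ge\frac1n\sum_i(a_i-\bar a)^2.$$

On a regular input, $\bar a=a(t_0)$ for a bounded $t_0$. By Lemma 1 and (R2), the right side is then at least $c\tau^2|\hat\theta|^2$. Let $(\bar\theta,\bar b)$ be the expected output. Jensen's inequality gives

$$J(\bar\theta,\bar b)\ge c\tau^2\big(|\bar\theta|^2-Ce^{-cn}\big).$$

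In a fixed neighborhood of $(\theta^*,b^*)$, the function $J$ is Lipschitz and $|\theta|\gtrsim1$. So $(\bar\theta,\bar b)$ is at distance $\gtrsim\tau^2$ from $(\theta^*,b^*)$. Every average with fixed weights has this same expectation, and strong convexity of $F$ gives the lower bound.

For the converse, let $\zeta$ be the gradient of the noisy objective at the minimizer of $F$. It is an average of $n$ independent differences between noisy and clean gradients. Each has second moment $O(p\sigma^2)$. Each has mean of norm $O(\sigma^2)$, by Taylor expansion and Gaussian integration by parts. The two minimizers are within $|\zeta|/\mu$ of each other, and $F$ is $O(1)$-smooth. So $\mathbb EF-F^*\lesssim\mathbb E|\zeta|^2\lesssim\sigma^4+p\sigma^2/n$. □

In the range of Theorem 2, privacy on all datasets forces $\tau^4\gtrsim\sqrt{nL}/(\epsilon\bar p)$. If every client holds the dataset of Theorem 4 and solves (2), the global model therefore has

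$$\mathbb EF-F^*\gtrsim\frac{\sqrt{nL}}{\epsilon\bar p}$$

after any number $K$ of rounds. No $O(1/K)$ bound, such as that of [1, Theorem 3], can hold for such clients.

This floor is attained when $C\sqrt{nL}/\epsilon\le p\le\min(n^{5/6},c\,n\epsilon^2/L^2)$. Take $\rho=0$ and $\sigma^4=C_*\sqrt{nL}/(\epsilon p)$. One run is then private by Theorem 3. Since $\sigma^2\ge p/n$, its error is $O(\sigma^4)$ by Theorem 4.

## VII. Conclusion

For ridge-regularized logistic regression with an intercept, feature noise protects the labels only to the extent that the weights fit that noise. In the range of Theorem 3, the attainable $\epsilon$ is of order $\sqrt L/H$. Its order stops improving at $\sigma=1$, and in the worst case it grows like $\sqrt n$. A Wasserstein radius of $\rho_c$ or more can stop the weights from fitting the noise, and then the protection disappears.

Our guarantee concerns one release of the exact minimizer. We have not determined the behavior as $\rho$ approaches $\rho_c$, or whether the lower bound remains tight for $n<C\bar pL^2/\epsilon^2$.

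## References

[1] S. Shi, C. Hu, D. Wang, Y. Zhu, and Z. Han, "Distributionally robust federated learning for differentially private data," in *Proc. of IEEE ICDCS'22*, 2022.

[2] K. Fukuchi, Q. K. Tran, and J. Sakuma, "Differentially private empirical risk minimization with input perturbation," in *Proc. of DS'17*, 2017.

[3] Y. Kang, Y. Liu, B. Niu, X. Tong, L. Zhang, and W. Wang, "Input perturbation: A new paradigm between central and local differential privacy," arXiv:2002.08570, 2020.

[4] J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi, "Learning with locally private examples by inverse Weierstrass private stochastic gradient descent," arXiv:2602.16436, 2026.

[5] S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, and D. Kuhn, "Distributionally robust logistic regression," in *Proc. of NeurIPS'15*, 2015.

[6] F. Farokhi, "Distributionally-robust machine learning using locally differentially-private data," arXiv:2006.13488, 2020.

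[7] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, vol. 12, pp. 1069–1109, 2011.

[8] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*. Springer, 2000.

[9] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[10] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
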